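# A Single Receiver Generically Determines an Acyclic Network under Asynchronous Randomized Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under randomized network coding, the subspaces collected by all the nodes of a network can reveal its topology. We ask what one receiver can learn when no other node reports anything and the coding coefficients stay private. We assume that links transmit at the times of independent Poisson processes, that every link lies on a simple source–receiver path, and that a generation has at least four packets. The finite field is arbitrary. For almost all link rates, the distribution of the decoding time determines the number of links, their rates, and which sets of links form routes. For an acyclic network, the joint distribution of the decoding time and the arrival times of the first two innovative packets determines the whole graph. Uniqueness holds among all networks with generic rates, and also among all networks with no more links than the true one. The only ambiguity left in the acyclic case is the order of the rates along an unbranched path, and we prove that the receiver's subspaces never reveal this order. We also give a consistent estimator, which is not claimed to be efficient.

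## I. Introduction

In a content distribution system based on randomized network coding, each node stores the packets it has received and forwards random linear combinations of them [2], [3]. The content is split into generations of $n$ packets. A coding vector in each packet lets a node keep track of the subspace of $\mathbb F_q^n$ that it has collected, and the node decodes when this subspace becomes the whole space.

Jafari Siavoshani, Fragouli and Diggavi [1] observed that these subspaces carry information about the network. They distinguished *global* information, where a central entity sees the subspaces of all nodes, from *local* information, where a node sees only its own. From global information they recovered the topology of synchronous acyclic networks, over large fields and under conditions that keep the subspaces distinct. From local information they obtained evidence of bottlenecks. This leaves open how much of the network a local view contains.

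There is reason to expect that it contains little. A receiver with one incoming link sees only random vectors from the subspace of its parent. Moreover, in a delay-free model with private coefficients, Yao, Jaggi and Chen [6] exhibited different networks that a receiver cannot tell apart.

We show that under asynchronous operation, the local view over many generations generically contains the whole upstream topology of an acyclic network. We use the model in which each link transmits at the times of a Poisson process [4], and we assume that each link lies on a *route*, meaning a simple path from the source to the receiver. Let $T_i$ be the time, measured from the start of a generation, at which the receiver's subspace reaches dimension $i$. The following hold for every field size $q$ and every $n\ge4$.

1. For generic rates, the law of the decoding time $T_n$ determines the number of links, their rates and the link sets of all routes (Theorem 1). It therefore determines every cut. The graph may have cycles.
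2. For generic rates on an acyclic graph, the law of $(T_1,T_2,T_n)$ determines the graph, and determines the rates up to their order along unbranched paths (Theorem 3).
3. For all rates, changing that order leaves the law of the receiver's entire subspace process unchanged (Theorem 2). So the ambiguity in the second statement cannot be removed.

Generic rates exclude a set of measure zero. "Determines" refers to competing networks that either have generic rates or have no more links than the true one. The receiver needs no prior knowledge of the number of nodes or links. These are identifiability results: they yield a consistent estimator, but for fixed $n$ exponentially many generations can be necessary.

The proof uses the linear dependencies that a large-field analysis discards. A link whose tail holds $d$ dimensions missing at its head delivers an innovative packet with probability $1-q^{-d}$. The decay rates in the distribution of $T_n$ are therefore sums of link rates with coefficients of this special form. We show that enough of these sums really occur. We then show that the form of the coefficients leaves only one way to decompose the unlabelled sums into link rates.

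Section II describes the model, and Section III develops the properties of the subspace process that we need. Section IV applies them to rates and routes, and Section V to the topology. Section VI discusses what remains open. The longer proofs are in the appendices.

### A. Related Work

Passive topology inference at a receiver was studied by Sharma, Jaggi and Dey [5] and by Yao, Jaggi and Chen [6]. For random linear coding, both assume that the receiver knows the codebooks from which the nodes take their coefficients. The indistinguishable networks of [6] concern a single transfer matrix, which carries no timing. Sattari, Fragouli and Markopoulou [7] use designed probes between several sources and receivers. We use no shared coefficients, probes or additional receivers.

Without coding, Xia and Tse [8] infer link delay distributions from end-to-end delays on a known topology. Glynn and Mandjes [9] prove generic identifiability of Jackson networks from end-to-end records when every node admits external arrivals or, dually, every node admits departures. In our setting all nodes except two are hidden. We know of no earlier result that identifies general acyclic topologies at one receiver with private coefficients.

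Several of our tools have precedents. For one packet, our process is the exponential shortest-path model that Kulkarni [10] analyzed through a Markov chain on cuts. Projecting a coded system onto fewer dimensions is the idea behind Haeupler's analysis of gossip [11]. Gortler, Theran and Thurston [12] use genericity to recover a graph from unlabelled distances.

Weber [13] proved that exponential queues in series can be interchanged, and Dikaliotis *et al.* [14] applied this to coded line networks. Over a finite field, the dimensions along a line evolve as the $q$-TASEP particle system [15], with parameter $1/q$. Operators that swap its speeds were constructed by Petrov [16] and by Petrov and Saenz [17]. The kernel in our proof of Theorem 2 is their operator, lifted from dimensions to subspaces so that it applies inside an arbitrary network. Our main contribution is the converse: in an acyclic network with generic rates there is no other ambiguity.

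## II. Model: Coding and Network Operation

### A. Notation

We fix a prime power $q$ and put $r=1/q$ and $\alpha=1-r$. The Gaussian binomial coefficient is ${n\brack m}_q$. For a vector $y$ indexed by links and a set $B$ of links, $y(B)=\sum_{e\in B}y_e$.

Let $G=(V,E)$ be a finite directed graph without loops or parallel links, with a source $S$ and a receiver $R\ne S$. Paths are directed and do not repeat nodes. A *route* is a path from $S$ to $R$. A *network* is a pair $(G,\lambda)$ in which every node and link lies on a route and $\lambda\in(0,\infty)^E$.

In an acyclic graph, links on no route cannot influence $R$ and may be discarded. Thus $R$ may be any node of a larger acyclic system, with $G$ the part upstream of it. For graphs with cycles, the condition on routes is an assumption.

The *reverse* graph $G^{\rm rev}$ is obtained by reversing all links and exchanging $S$ and $R$.

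**Definition 1.** The rates $\lambda$ are *generic* if they are algebraically independent over $\mathbb Q$.

Rates drawn from any distribution with a density are generic with probability one.

**Definition 2.** A *relay* is a node with exactly one incoming and one outgoing link. A *segment* is a maximal path whose interior nodes are all relays. Two networks are *equivalent* if, after permuting rates within segments, they are related by a graph isomorphism that preserves the rates, the source and the receiver.

### B. Network Operation

Node $v$ holds a subspace $\Pi_v(t)\subseteq\mathbb F_q^n$. Initially $\Pi_S=\mathbb F_q^n$ and all other subspaces are zero. Each link $e=(u,v)$ *fires* at the times of an independent Poisson process of rate $\lambda_e$. At a firing, a uniformly random vector of $\Pi_u$ is added to the span $\Pi_v$. This is the effect of combining all packets stored at $u$ with fresh uniform coefficients.

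Independent packet losses only reduce $\lambda_e$. Parallel links would act as one link with the sum of their rates, so excluding them loses nothing.

We call this Markov chain the *$n$-process*. The *$m$-process* is the same chain with source space $\mathbb F_q^m$.

### C. What the Receiver Observes

The receiver knows $q$, $n$ and the starting time of each generation. Generations are independent copies of the $n$-process. In each one the receiver records
$$T_i=\inf\{t:\dim\Pi_R(t)\ge i\}.$$
Whenever we compare two networks, they use the same $q$ and $n$.

**Observation 1.** Suppose that two graphs on the same link set give the same law of $T_n$ at one generic $\lambda$. Then they give the same law for every $\lambda\in[0,\infty)^E$. The same holds for the law of $(T_1,T_2)$.

Indeed, the generator is linear in $\lambda$ with rational coefficients. Hence $\mathbb P[T_n\le t]$, and $\mathbb P[T_1\le s,T_2\le t]$ for $s\le t$, are power series in the times with coefficients in $\mathbb Q[\lambda]$. Two such polynomials that agree at a generic point are equal.

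## III. Properties of the Subspace Process over $\mathbb F_q$

In this section we locate a family of poles of the Laplace transform of the decoding time. We then study the linear forms that describe these poles.

### A. Gaps and Exit Rates

In a state $\sigma=(\Pi_v)_{v\in V}$, the *gap* of a link $e=(u,v)$ is
$$d_e(\sigma)=\dim\Pi_u-\dim(\Pi_u\cap\Pi_v).$$
The process leaves $\sigma$ at rate
$$\theta_\sigma(\lambda)=\sum_{e\in E}\lambda_e\bigl(1-r^{d_e(\sigma)}\bigr).\tag{1}$$
We regard $\theta_\sigma$ as a linear form on $\mathbb R^E$. Every jump increases $\sum_v\dim\Pi_v$ by one.

A state is *silent* if $\Pi_R=0$. Let $F_m(t)$ be the probability that the $m$-process is silent at time $t$, and let $w(\sigma,\sigma')$ denote the jump rates. Then
$$\int_0^\infty e^{-\zeta t}F_m(t)\,dt=\sum_{\sigma_0\to\dots\to\sigma_j}\frac{\prod_{i=1}^jw(\sigma_{i-1},\sigma_i)}{\prod_{i=0}^j(\zeta+\theta_{\sigma_i})}.\tag{2}$$
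The sum is finite. It runs over all sequences of $j\ge0$ jumps that start at the initial state and visit only silent states.

**Lemma 1.** We have
$$\mathbb P[T_n>t]=\sum_{m=1}^n(-1)^{m-1}q^{m(m-1)/2}{n\brack m}_qF_m(t).$$

**Lemma 2.** The networks $(G,\lambda)$ and $(G^{\rm rev},\lambda)$ have the same functions $F_m$, and hence the same law of $T_n$.

*Proofs.* See Appendix A.

Let $\mathcal L(\zeta)$ be the Laplace transform of $\mathbb P[T_n>t]$. By (2) and Lemma 1, every pole of $\mathcal L$ has the form $-\theta_\sigma(\lambda)$. A state need not contribute a pole, because terms may cancel. We next construct states that do contribute.

### B. Staircase States

Fix a route $P=(p_0,\dots,p_k)$. The *level* $\ell(v)$ of a node $v$ is the least $i$ such that some path from $p_i$ to $v$ contains no node of $P$ other than $p_i$. In particular $\ell(p_i)=i$.

If $(x,v)$ is a link and $v\notin P$, then $\ell(v)\le\ell(x)$. So every link that increases the level ends on $P$. We group these links into the *blocks*
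$$B_{ij}=\{(x,p_j)\in E:\ \ell(x)=i\},\qquad 0\le i<j\le k.$$
The link $(p_{i-1},p_i)$ belongs to $B_{i-1,i}$.

**Definition 3.** Let $a=(a_1,\dots,a_k)$ be nonnegative integers with sum $|a|=m\ge1$. A *staircase of type $(P,a)$* is a state of the $m$-process of the form $\Pi_v=W_{\ell(v)}$, where
$$\mathbb F_q^m=W_0\supseteq W_1\supseteq\dots\supseteq W_k=0,\qquad\dim(W_{i-1}/W_i)=a_i.$$

In a staircase, the links of $B_{ij}$ have gap $a_{i+1}+\dots+a_j$, and links outside the blocks have gap zero. Its exit rate is therefore
$$\theta_{P,a}(\lambda)=\sum_{i<j}\lambda(B_{ij})\bigl(1-r^{a_{i+1}+\dots+a_j}\bigr).\tag{3}$$

**Lemma 3.** Suppose that a reachable silent state of the $m'$-process has the same gaps as a staircase of type $(P,a)$. Then $m'=|a|$, and the state is a staircase of that type.

**Lemma 4.** If $\lambda$ is generic and $1\le|a|\le n$, then $-\theta_{P,a}(\lambda)$ is a pole of $\mathcal L$.

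*Proofs.* See Appendix A.

**Example 1.** Let $q=2$, and let the links $SA$, $AR$, $SR$ have rates $\lambda_1,\lambda_2,\lambda_3$. For the route $S,A,R$, the types $(1,0)$, $(0,1)$ and $(1,1)$ give
$$\tfrac12(\lambda_1+\lambda_3),\qquad\tfrac12(\lambda_2+\lambda_3),\qquad\tfrac12(\lambda_1+\lambda_2)+\tfrac34\lambda_3.$$
The first two are proportional to the two cut values and do not determine the rates. Subtracting the third from their sum gives $\lambda_3/4$. The receiver, however, sees the poles without labels and does not know the graph. The next subsection deals with this difficulty. $\blacksquare$

### C. Admissible Weights

**Definition 4.** A vector $y\in\mathbb R^E$ is *admissible for $G$* if
$$1-\theta_{P,a}(y)\in\{1,r,r^2,\dots\}$$
for every route $P$ and every $a$ with $1\le|a|\le4$.

The zero vector and the unit vectors are admissible. The definition places no sign condition on $y$.

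**Lemma 5.** If $y$ is admissible for $G$, then on each route at most one block has nonzero weight $y(B_{ij})$, and that weight equals $1$.

**Lemma 6.** If $y$ is admissible for both $G$ and $G^{\rm rev}$, then $y_e\ge0$ for every link $e$.

*Proofs.* See Appendix A.

## IV. Inference of Rates and Routes

We first consider a receiver that records only how long each generation takes to decode. In this section the graphs may have cycles.

**Theorem 1.** Let $n\ge4$, and let $(G,\lambda)$ be a network with generic rates. Suppose that a network $(G',\lambda')$ has the same law of $T_n$. Then $|E'|\ge|E|$, with equality if $\lambda'$ is generic. Whenever $|E'|=|E|$, there is a bijection $E\to E'$ that preserves the rates and maps the link sets of the routes of $G$ onto those of $G'$.

*Proof.* Let $\Theta$ be the set of forms $\theta_{P,a}$ with $1\le|a|\le4$, taken for both $G$ and $G^{\rm rev}$. If all of them vanish at $y$, then $y$ and $-y$ satisfy the hypothesis of Lemma 6, so $y=0$. Thus $\Theta$ spans the space of linear forms on $\mathbb R^E$. Its coefficients are rational, so each $\lambda_e$ is a rational combination of the numbers $\theta(\lambda)$, $\theta\in\Theta$.

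By Lemmas 2 and 4, each $-\theta(\lambda)$ with $\theta\in\Theta$ is a pole of $\mathcal L$. The two networks share $\mathcal L$. So for every $\theta\in\Theta$ there is a state $\sigma'$ of a process on $G'$ with
$$\theta(\lambda)=\theta_{\sigma'}(\lambda').\tag{4}$$
Hence the numbers $\lambda_e$, which are linearly independent over $\mathbb Q$, lie in the rational span of the numbers $\lambda'_{e'}$. This gives $|E'|\ge|E|$. If $\lambda'$ is generic, exchanging the two networks gives equality.

Now suppose $|E'|=|E|$. Then $\lambda=M\lambda'$ for an invertible rational matrix $M$, and so $\lambda'$ is generic too. Therefore (4) is an identity of forms, $\theta\circ M=\theta_{\sigma'}$. Let $y$ be the column of $M$ indexed by $e'$. By (1),
$$1-\theta(y)=r^{d_{e'}(\sigma')}.$$
So every column of $M$ is admissible for $G$ and $G^{\rm rev}$, and $M$ is nonnegative by Lemma 6. By symmetry, $M^{-1}$ is also nonnegative.

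A nonnegative matrix with a nonnegative inverse permutes the extreme rays of the nonnegative orthant. Thus $M$ has exactly one nonzero entry in each row and column. Every link belongs to a block of some route, so by Lemma 5 these entries equal $1$. Hence $M$ is a permutation matrix, and we use it to identify $E'$ with $E$.

By Observation 1, the two laws of $T_n$ now agree for all nonnegative rates. Give rate $1$ to the links of a set $A$ and rate $0$ to the others. Then $\mathbb P[T_n\le1]>0$ exactly when $A$ contains a route. The minimal such sets are the link sets of the routes, so these coincide. $\blacksquare$

A set of links separates $S$ from $R$ exactly when it meets every route. This gives a quantitative form of the bottleneck detection proposed in [1].

**Corollary 1.** The bijection in Theorem 1 preserves all $S$–$R$ cuts and their total rates. In particular, it preserves the minimum cuts and the rate of each link in them.

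## V. Topology Inference

By Lemma 2, the decoding time cannot distinguish a network from its reverse. We now determine what the earlier arrival times add. We start with links in series, continue with networks that have two routes, and then treat general acyclic graphs.

### A. Links in Series

**Theorem 2.** Let $x$ be a relay in any network, with any rates and any $n\ge1$. Exchanging the rates of the two links at $x$ does not change the law of the process $(\Pi_v(t):v\ne x,\ t\ge0)$. Consequently, equivalent networks have the same law of $(\Pi_R(t))_{t\ge0}$.

*Proof.* See Appendix B.

The order of the two rates thus stays hidden even if every node except $x$ reports its subspace at all times.

### B. Networks with Two Routes

A *split graph* consists of a path from $S$ to a node $u$, two internally disjoint paths from $u$ to a node $v$, and a path from $v$ to $R$. We call these the *prefix*, the two *branches* and the *suffix*. They share no nodes other than $u$ and $v$, and the prefix and suffix may be empty. Since there are no parallel links, some branch has at least two links.

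The next lemma says that a link cannot be moved across the branches without changing the observations.

**Lemma 7.** Let $n\ge2$. Suppose that two split graphs have the same link set and the same two branches as sets of links. If they give the same law of $(T_1,T_2)$ for all positive rates, then their prefixes have the same links, and so do their suffixes.

*Proof.* See Appendix A.

### C. General Acyclic Topologies

**Theorem 3.** Let $n\ge4$, and let $(G,\lambda)$ be an acyclic network with generic rates. Let $(G',\lambda')$ be a network, possibly with cycles, that has generic rates or has at most $|E|$ links. The following are equivalent.

1. The networks have the same law of $(T_1,T_2,T_n)$.
2. The networks have the same law of $(\Pi_R(t))_{t\ge0}$.
3. The networks are equivalent in the sense of Definition 2.

*Proof.* Theorem 2 shows that 3 implies 2, and clearly 2 implies 1. Assume 1. By Theorem 1 we may identify the link sets so that the rates agree and the routes agree as sets of links. By Observation 1, the laws of $(T_1,T_2)$ agree for all nonnegative rates.

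*Step 1: the order along a route.* Let $P$ be a route of $G$, and let $v$ be an interior node of $P$ that is not a relay. We claim that the links of $P$ before $v$ also form an initial part of $P$ in $G'$.

Suppose $v$ has an outgoing link outside $P$. Follow that link and continue toward $R$ until the first return to $P$. By acyclicity the return is after $v$. Together with $P$, this gives a split subgraph $H$ whose prefix is the part of $P$ before $v$. Otherwise $v$ has an incoming link outside $P$. The symmetric construction then gives a split subgraph $H$ whose suffix is the part of $P$ after $v$.

Let $\tilde P$ be the second route of $H$. In $G'$ too, $P$ and $\tilde P$ are the only routes that use only links of $H$. Follow $\tilde P$ in $G'$ until it first leaves $P$ and then first returns to $P$. It returns at a later node, since it has already visited the earlier ones. Continuing along $P$ gives a route within $H$ other than $P$, which must be $\tilde P$.

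So the links of $H$ form a split graph in $G'$ as well, again with branches $P\setminus\tilde P$ and $\tilde P\setminus P$. Setting all other rates to zero and applying Lemma 7 proves the claim.

It follows that each segment of $G$ is a path in $G'$, and that the segments appear in the same order along each route. Reorder the links within each segment of $G$, together with their rates, to match their order in $G'$. This replaces $G$ by an equivalent network. Every route is now the same *sequence* of links in both graphs.

*Step 2: the nodes.* Let $v\ne S,R$ be a node of $G$. Since $G$ is acyclic, any link entering $v$ and any link leaving $v$ are consecutive on some route. So in $G'$ all the former enter, and all the latter leave, a single node $\phi(v)$. Extend $\phi$ by mapping source to source and receiver to receiver. Then $\phi$ is onto, and it maps the tail and head of each link in $G$ to its tail and head in $G'$.

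It remains to show that $\phi$ is injective. Distinct nodes on a common route have distinct images, because that route repeats no node in $G'$. If $v$ and $w$ lie on no common route, then neither is reachable from the other. A path from $S$ to $v$ and a path from $w$ to $R$ are then disjoint in $G$, and their links contain no route. If $\phi(v)=\phi(w)$, these links would form a walk from source to receiver in $G'$, and would contain a route. This is a contradiction, so $\phi$ is an isomorphism. $\blacksquare$

### D. Practical Considerations

Algebraic independence is a convenient way to state the results. For a given graph, far fewer rate vectors need to be excluded.

**Corollary 2.** Fix $q$, $n\ge4$ and an acyclic graph $G$. Outside the zero set of one nonzero polynomial in $\lambda$, the following holds: every network with at most $|E|$ links and the same law of $(T_1,T_2,T_n)$ is equivalent to $(G,\lambda)$.

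*Proof.* There are finitely many competing graphs. For each of them, equality of the laws is a system of polynomial equations in $(\lambda,\lambda')$, obtained from power series as in Observation 1. By Hilbert's basis theorem, finitely many equations suffice. By the Tarski–Seidenberg theorem, the set of $\lambda$ with an inequivalent competitor is semialgebraic. It contains no generic point, so it has empty interior and lies in a hypersurface. $\blacksquare$

Suppose now that the receiver has observed $N$ generations. Let $\widehat H_N$ be the empirical distribution function of $(T_1,T_2,T_n)$.

**Estimator.** Among all networks whose distribution function is within $N^{-1/3}$ of $\widehat H_N$ in the supremum norm, return one with the fewest links. If there is none, return any network.

**Theorem 4.** Let $n\ge4$, and let $(G,\lambda)$ be acyclic with generic rates. Almost surely, the returned graph is isomorphic to $G$ for all large $N$, and the returned rates converge to $\lambda$ up to equivalence.

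*Proof.* Let $H$ be the true distribution function. Kiefer's inequality [19] gives
$$\mathbb P\bigl[\|\widehat H_N-H\|_\infty>\varepsilon\bigr]\le Ce^{-N\varepsilon^2}$$
with an absolute constant $C$. So almost surely the true network is eventually a candidate. From then on the returned networks have at most $|E|$ links, and their distribution functions tend to $H$.

Every subsequence has a further subsequence on which the returned graph is a fixed $G'$ and the rates converge to some $\lambda'\in[0,\infty]^{E'}$. The generator of the $n$-process is triangular, with diagonal entries $-\theta_\sigma$. By the Cayley–Hamilton theorem, the function $\mathbb P[T_n>t]$ of each returned network is annihilated by
$$\prod_\sigma\frac{d/dt+\theta_\sigma}{1+\theta_\sigma}.$$
Pass to the limit in the sense of distributions on $(0,\infty)$. A factor with $\theta_\sigma\to\infty$ tends to the identity. In every other factor, $\theta_\sigma$ tends to a rational combination of the finite nonzero entries of $\lambda'$. Thus all poles of the true $\mathcal L$ lie in the rational span of those entries.

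By the proof of Theorem 1, the poles span a space of dimension $|E|$ over $\mathbb Q$. Hence $|E'|=|E|$, and all entries of $\lambda'$ are finite and positive. By continuity, $(G',\lambda')$ has distribution function $H$. By Theorem 3 it is equivalent to $(G,\lambda)$. Since the subsequence was arbitrary, the result follows. $\blacksquare$

**Example 2.** For fixed $n$, no estimator can succeed on all networks with polynomially many generations, even when all rates lie in $[1,2]$. Compare a single link $SR$ with the same link in parallel with a path of $L$ links. Let $X$ be the decoding time over the direct link alone, and let $Y$ be the time of the first nonzero delivery over the path. The observations differ only if $Y<X$. These times are independent, so
$$\mathbb P[Y<X]\le\mathbb E[e^{X/4}]\,\mathbb E[e^{-Y/4}]\le2^n(8/9)^L.$$
Distinguishing the two networks therefore takes $\Omega(2^{-n}(9/8)^L)$ generations. $\blacksquare$

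## VI. Conclusions and Discussion

We have determined what the subspaces of one receiver reveal about an acyclic network with generic Poisson rates. They reveal the graph and all rates, except for the order of the rates within segments. Three time stamps per generation suffice, over every finite field and for every $n\ge4$. For generic networks with cycles in which every link lies on a route, the decoding time still determines the rates, routes and cuts.

Several questions remain. We do not know whether genericity can be dropped. In particular, our results do not cover networks whose rates are all equal, and they do not exclude a larger competing network with specially chosen rates. Theorem 3 fails for $n=1$ by Lemma 2, and the cases $n=2,3$ are open. The synchronous model of [1] is not treated here. Finally, it would be useful to know which classes of networks can be recovered efficiently when $n$ grows with the size of the network.

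## Appendix A: Proofs

*Proof of Lemma 1.* Let $Z\subseteq\mathbb F_q^n$ have codimension $m$. A linear map sends a uniform vector of a subspace to a uniform vector of its image. So the images of the subspaces $\Pi_v$ in $\mathbb F_q^n/Z$ form an $m$-process, and $\mathbb P[\Pi_R(t)\subseteq Z]=F_m(t)$.

Möbius inversion in the lattice of subspaces gives
$$\mathbf 1[\Pi=\mathbb F_q^n]=\sum_{Z\supseteq\Pi}(-1)^{m(Z)}q^{m(Z)(m(Z)-1)/2},$$
where $m(Z)$ is the codimension of $Z$. Put $\Pi=\Pi_R(t)$ and take expectations. $\blacksquare$

*Proof of Lemma 2.* We use a transfer matrix, as in [18]. Condition on the firings in $[0,t]$. Attach an independent uniform coefficient to each pair of firings in which the earlier one enters the node that the later one leaves.

The vectors delivered to $R$ are the rows of $\mathbf H\mathbf X$. Here the rows of $\mathbf X$ are the independent uniform vectors sent by $S$. An entry of $\mathbf H$ is the sum, over chains of such pairs from a firing out of $S$ to a firing into $R$, of the product of the coefficients along the chain. Hence
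$$F_m(t)=\mathbb E\bigl[r^{\,m\operatorname{rank}\mathbf H}\bigr].$$
Reversing time and all links gives the same construction for $G^{\rm rev}$, with $\mathbf H$ transposed. The rank is unchanged. $\blacksquare$

The next two proofs use the following *cut property*. If a set $X$ of nodes meets every path from $S$ to $v$, then in every reachable state
$$\Pi_v\subseteq\sum_{x\in X}\Pi_x.\tag{5}$$
This follows by induction on the firings: if $v\notin X$, then $X$ also meets every path from $S$ to a parent of $v$. In particular, (5) holds with $X=\{p_i:i\ge\ell(v)\}$, as one sees by considering the last node of $P$ on a path to $v$.

*Proof of Lemma 3.* Put $U_i=\Pi_{p_i}$. Links whose heads are outside $P$ have gap zero, so
$$\Pi_v\supseteq U_{\ell(v)}\quad\text{for all }v.\tag{6}$$
The $l$-th link of $P$ has gap $a_l$, so
$$\dim U_{l-1}-\dim U_l\le a_l,\tag{7}$$
with equality exactly when $U_l\subseteq U_{l-1}$.

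We show that the $U_i$ are nested. Suppose $U_0\supseteq\dots\supseteq U_J$ for some $J<k$, which is trivially true for $J=0$. Let $i$ be least such that $B_{ij}\ne\emptyset$ for some $j>J$. Then $i\le J$, because $B_{J,J+1}\ne\emptyset$.

The set $\{p_i,\dots,p_J\}$ meets every path from $S$ to a node of level at least $i$. This is clear if $i=0$. Otherwise, the first link of the path that reaches level at least $i$ increases the level. It therefore ends at some $p_l$ with $l\ge i$, and $l\le J$ by the choice of $i$.

By (5), every node of level at least $i$ thus holds a subspace of $U_i$. Take a link $(x,p_j)\in B_{ij}$ with $j>J$. Then $U_j\subseteq U_i$, and $\Pi_x=U_i$ by (6). The gap of this link gives
$$\dim U_i-\dim U_j=a_{i+1}+\dots+a_j.$$
So (7) is an equality for $i<l\le j$, and the nesting extends to $j$. By induction it extends to $k$.

Since $U_0=\mathbb F_q^{m'}$ and $U_k=0$, we obtain $m'=|a|$. Finally, (5) and (6) give $\Pi_v=U_{\ell(v)}$ for every $v$. $\blacksquare$

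*Proof of Lemma 4.* Write $\theta=\theta_{P,a}$ and $m=|a|$. At generic $\lambda$, a state has exit rate $\theta(\lambda)$ only if it has the gaps of a staircase of type $(P,a)$. By Lemma 3, only the term $F_m$ in Lemma 1 can contribute a pole at $-\theta(\lambda)$, and only through these staircases.

The staircases all have the same total dimension, so each sequence in (2) contains at most one. They form a single orbit under $GL_m(\mathbb F_q)$, which preserves the dynamics. Fix one of them, $\sigma$. The residue of (2) at $-\theta(\lambda)$ is the size of the orbit times $C_-C_+$, where
$$C_-=\sum_{\sigma_0\to\dots\to\sigma_j=\sigma}\ \prod_{i=0}^{j-1}\frac{w(\sigma_i,\sigma_{i+1})}{\theta_{\sigma_i}-\theta},\qquad
C_+=\sum_{\sigma=\sigma_0\to\dots\to\sigma_j}\ \prod_{i=1}^{j}\frac{w(\sigma_{i-1},\sigma_i)}{\theta_{\sigma_i}-\theta}.$$
The sequences in $C_-$ start at the initial state, and those in $C_+$ stay silent.

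Both sums are nonempty. For $C_-$, we reach $\sigma$ by filling $p_1,\dots,p_{k-1}$ in order, and then filling the other nodes along the paths that define their levels. For $C_+$, the sequence with no jumps contributes $1$.

Both sums are rational functions of $\lambda$ over $\mathbb Q$, so it suffices to show that neither vanishes identically. For each sum we choose positive rates that make every denominator positive. The two choices need not be the same. Let $\varepsilon>0$ be small.

*The factor $C_-$.* Give rate $1$ to the links whose heads are outside $P$, rate $\varepsilon^i$ to $(p_{i-1},p_i)$, and rate $\varepsilon^{k+1}$ to the remaining links. Then $\theta=O(\varepsilon)$. Let $\sigma'=(\Pi'_v)$ strictly precede $\sigma$, so that $\Pi'_v\subseteq W_{\ell(v)}$.

If a link of rate $1$ has positive gap in $\sigma'$, then $\theta_{\sigma'}\ge\alpha>\theta$. Otherwise $\Pi'_v\supseteq\Pi'_{p_{\ell(v)}}$ for all $v$, so $\sigma'$ differs from $\sigma$ somewhere on $P$. Let $i$ be least with $\Pi'_{p_i}\subsetneq W_i$. In $\sigma'$, the gap of $(p_{i-1},p_i)$ exceeds $a_i$, and the earlier links of $P$ have the same gaps as in $\sigma$. Hence
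$$\theta_{\sigma'}-\theta=c\,\varepsilon^i+O(\varepsilon^{i+1})\quad\text{with }c>0.$$

*The factor $C_+$.* Give rate $\varepsilon^{k-i}$ to $(p_{i-1},p_i)$ and rate $\varepsilon^k$ to all other links. Let $\sigma'$ be a silent state strictly after $\sigma$, so that $\Pi'_v\supseteq W_{\ell(v)}$. If $\sigma'$ agreed with $\sigma$ on $P$, then (5) would give $\sigma'=\sigma$.

So let $i$ be greatest with $\Pi'_{p_i}\supsetneq W_i$. Silence gives $i<k$. In $\sigma'$, the gap of $(p_i,p_{i+1})$ exceeds $a_{i+1}$, and the later links of $P$ have the same gaps as in $\sigma$. Hence
$$\theta_{\sigma'}-\theta=c\,\varepsilon^{k-i-1}+O(\varepsilon^{k-i})\quad\text{with }c>0.$$
There are finitely many states, so in both cases a small enough $\varepsilon$ works. $\blacksquare$

*Proof of Lemma 5.* We start with a fact about one variable. Suppose that an affine function $h$ takes values $h_0,h_1,h_2$ at $1,r,r^2$, and that these are integer powers of $q$. Then $h$ is constant or $h(z)=h_0z$. Indeed, $h_0-h_1=qh_1-qh_2$. A nonzero difference of two powers of $q$ determines both powers. So either $h_0=h_1$, or $h_0=qh_1$ and $h_1=qh_2$.

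Next let $h(z,z')=A(z')+B(z')z$, with $A$ and $B$ affine. Suppose that $h(1,1)=1$ and that the values of $h$ on $\{1,r,r^2\}^2$ are powers of $q$. By the first fact, the polynomial $AB$ has three roots, so $A\equiv0$ or $B\equiv0$. Applying the first fact to $h(1,\cdot)$ gives
$$h\in\{1,\ z,\ z',\ zz'\}.\tag{8}$$

Now fix a route and define
$$f(z_1,\dots,z_k)=1-\sum_{i<j}y(B_{ij})\,(1-z_{i+1}\cdots z_j).$$
By (3), $f(r^{a_1},\dots,r^{a_k})$ is a power of $r$ whenever $|a|\le4$. For $l\le l'$ put
$$g(l,l')=\sum_{i<l,\ j\ge l'}y(B_{ij}).$$
Expanding $f$ gives
$$f=1+\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|}\,g(\min J,\max J)\prod_{l\in J}(1-z_l).\tag{9}$$
Set all but one or two variables to $1$ and apply the facts above. We find a set $I\subseteq\{1,\dots,k\}$ such that $g(l,l')=1$ if $l,l'\in I$, and $g(l,l')=0$ otherwise.

The set $I$ is an interval. If not, take $l<l'<l''$ with $l,l''\in I$ and $l'\notin I$. With all other variables equal to $1$, (9) becomes
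$$f=z_lz_{l''}-(1-z_l)(1-z_{l'})(1-z_{l''}).$$
At $(z_l,z_{l'},z_{l''})=(r^2,r,r)$ this equals $r^3-(1-r^2)(1-r)^2$. That number is negative because $r\le\frac12$, which contradicts admissibility.

The function $g$ determines the weights $y(B_{ij})$ by taking differences. If $I$ is empty, they all vanish. If $I=\{i+1,\dots,j\}$, then $y(B_{ij})=1$ and the others vanish. $\blacksquare$

*Proof of Lemma 6.* Let $e=(u,v)$ be a link of a route $P$. A *detour* of $(P,e)$ is a path from $u$ to $v$ that has no other node on $P$. The link $e$ is itself a detour. We call the others *proper*, and each of them has at least two links. By the definition of levels, every link in the block of $P$ that contains $e$ is the last link of a detour of $(P,e)$.

Suppose that $y$ has a negative entry. Among pairs $(P,e)$ with $y_e<0$, choose one with the fewest detours. Call a link *inner* if it lies on a proper detour of this pair. For a proper detour $Q$, let $P_Q$ be the route obtained from $P$ by replacing $e$ with $Q$.

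Let $g$ be a link of $Q$. Replacing $g$ in $Q$ by a detour of $(P_Q,g)$ gives a proper detour of $(P,e)$, and this map is injective. So $(P_Q,g)$ has fewer detours than $(P,e)$, and hence $y_g\ge0$. The same replacement shows that the block of $P_Q$ containing $g$ consists of inner links. Since all inner links have nonnegative weight, Lemma 5 gives:

$(\ast)$ If $g$ is a link of $Q$ and $y_g>0$, then the block of $P_Q$ containing $g$ has weight $1$, and all other blocks of $P_Q$ have weight $0$.

The block of $P$ containing $e$ has nonnegative weight, while $y_e<0$. So some inner link $g_1$ entering $v$ has positive weight. The same argument in $G^{\rm rev}$ gives an inner link $g_2$ leaving $u$ with positive weight. The head of $g_2$ is not $v$. Let $Q_1$ and $Q_2$ be proper detours containing $g_1$ and $g_2$, respectively.

Let $D$ be the set of links $(x,v)$ such that $x$ can be reached from $S$ while avoiding the part of $P$ from $v$ to $R$. For every proper detour $Q$, the set $D$ is the union of the blocks of $P_Q$ whose head is $v$. Applying $(\ast)$ to $Q_1$ and $g_1$ gives $y(D)=1$. Applying it to $Q_2$ and $g_2$ gives $y(D)=0$. This is a contradiction. $\blacksquare$

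*Proof of Lemma 7.* Suppose that a link $e$ lies in the prefix of one graph and the suffix of the other. Choose two links $b_1,b_2$ from one branch and a link $c$ from the other. By Theorem 2 we may assume, in both graphs, that the first branch ends with $b_1,b_2$ and the second ends with $c$.

Let the rates of all links other than $e,b_1,b_2,c$ tend to infinity. Each of these fast links is the only link entering its head. At the start, and after each firing of one of the four slow links, the head of every fast link acquires the subspace of its tail within a time that tends to zero in probability. So the law of $(T_1,T_2)$ converges to that of the graph with the fast links contracted.

We obtain two graphs with the same law. In the first, $e$ is followed by the branches $b_1b_2$ and $c$. In the second, these branches are followed by $e$. The joint density of $(T_1,T_2)$ at $(s,t)$, $s<t$, is a power series in the rates. We compare the coefficients of $\lambda_e^2\lambda_{b_1}\lambda_{b_2}\lambda_c$.

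No proper subset of these five firings can bring dimension two to $R$. So each coefficient is an integral, over the three unobserved firing times, of the probability that the two packets reaching $R$ are independent. This event has three requirements:

- The two source vectors are independent, which has probability $(1-r^n)(1-r^{n-1})$.
- The link $b_2$ sends a nonzero multiple of the vector sent on $b_1$, which has probability $\alpha$.
- The node joining $e$ to the branches sends two independent packets. This has probability $\alpha^2(1+r)$ if both of its inputs precede its first output, and $\alpha^2$ if the order is input, output, input, output. Otherwise it has probability zero.

We omit the common factor $\alpha^3(1-r^n)(1-r^{n-1})$.

In the first graph, let the joining node send at times $\tau\le\tau'$. Integrating over the two ordered firing times of $e$ gives $(1+r)\tau^2/2+\tau(\tau'-\tau)$. Written symmetrically, this is
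$$\omega(\tau,\tau')=\tau\tau'-\tfrac{\alpha}{2}\min(\tau,\tau')^2.$$
The links $c$ and $b_2$ fire at $s$ and $t$ in either order, and $b_1$ fires before $b_2$. The coefficient is therefore
$$\int_0^t\omega(\tau,s)\,d\tau+\int_0^s\omega(\tau,t)\,d\tau=\frac{st(s+t)}2-\frac\alpha2\Bigl(s^2t-\frac{s^3}3\Bigr).\tag{10}$$

In the second graph, $e$ fires at $s$ and $t$. Either both branches deliver before $s$, or one delivers before $s$ and the other between $s$ and $t$. The coefficient is
$$(1+r)\frac{s^3}2+\frac{s^2(t-s)}2+\frac{s(t^2-s^2)}2=\frac{st(s+t)}2-\frac\alpha2s^3.\tag{11}$$
The polynomials (10) and (11) differ, which is a contradiction. $\blacksquare$

## Appendix B: Exchanging Two Links in Series

We prove Theorem 2. Let the links at the relay be $(u,x)$ and $(x,v)$, with rates $\mu$ and $\nu$, and put $\rho=\nu/\mu$. Write $U=\Pi_u$ and $M=\Pi_x$. We add to the state the span $Z$ of the vectors delivered so far on $(x,v)$. Then $Z\subseteq M\subseteq U$ and $Z\subseteq\Pi_v$.

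The generator is
$$\mathbf Q_{\mu,\nu}=\mathbf Q_0+\mu\mathbf P_1+\nu\mathbf P_2-(\mu+\nu)\mathbf I.$$
Here $\mathbf P_1$ and $\mathbf P_2$ are the transition matrices for one firing of $(u,x)$ and $(x,v)$, and $\mathbf Q_0$ accounts for the other links. Rows index the initial state.

Define a matrix $\mathbf K$ that changes only $M$. It replaces $M$ by each subspace $M'$ with $Z\subseteq M'\subseteq M$ with weight
$$\kappa(j,i)=\rho^jr^{ij}(\rho;r)_i,\qquad j=\dim(M'/Z),\quad i=\dim(M/M'),$$
where $(\rho;r)_i=\prod_{l=0}^{i-1}(1-\rho r^l)$. The weights may be negative. Summed over subspaces of a given dimension, they give the swap operator of [16], [17].

With $k=\dim(M/Z)$, the row sum is
$$\sum_{j=0}^k{k\brack j}_r\rho^j(\rho;r)_{k-j}=1.$$
This follows by induction from ${k\brack j}_r=r^{k-j}{k-1\brack j-1}_r+{k-1\brack j}_r$. We also have
$$\kappa(j,i)=\rho r^i\,\kappa(j-1,i),\qquad\kappa(j,i+1)=r^j(1-\rho r^i)\,\kappa(j,i).\tag{12}$$

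The other links neither use nor change $(Z,M)$, so $\mathbf Q_0$ commutes with $\mathbf K$. We claim that
$$(\mu\mathbf P_1+\nu\mathbf P_2)\,\mathbf K=\mathbf K\,(\nu\mathbf P_1+\mu\mathbf P_2).\tag{13}$$
Consider the entry from $(Z,M)$ to $(Z',M')$. On both sides $\Pi_v$ becomes $\Pi_v+Z'$, and the remaining subspaces do not change. Put $h=\dim(U/Z)$ and $j=\dim(M'/Z)$.

*Case 1: $Z'\ne Z$.* Both sides vanish unless $Z\subset Z'\subseteq M'\subseteq M$ and $\dim(Z'/Z)=1$. With $i=\dim(M/M')$, the two sides are then
$$\nu(q-1)r^{i+j}\kappa(j-1,i)\qquad\text{and}\qquad\mu(q-1)r^j\kappa(j,i).$$
These agree by (12).

*Case 2: $Z'=Z$ and $M'\not\subseteq M$.* Both sides vanish unless $M\cap M'$ has codimension one in $M'$. The left side then passes through $M+M'$, and the right side through $M\cap M'$. With $i=\dim(M/(M\cap M'))$, the two sides are
$$\mu(q-1)q^{i+j-1-h}\kappa(j,i)\qquad\text{and}\qquad\nu(q-1)q^{j-1-h}\kappa(j-1,i).$$
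These also agree by (12).

*Case 3: $Z'=Z$ and $M'\subseteq M$.* Put $i=\dim(M/M')$, so that $k=i+j$. The left side is
$$\mu\bigl[r^{h-k}\kappa(j,i)+(1-r^{h-k})\kappa(j,i+1)\bigr]+\nu r^k\kappa(j,i).$$
The right side is
$$\nu\bigl[r^{h-j}\kappa(j,i)+(q^j-1)q^{j-1-h}\kappa(j-1,i+1)\bigr]+\mu r^j\kappa(j,i).$$
Its middle term sums over the hyperplanes of $M'$ that contain $Z$, and is absent when $j=0$. By (12), both sides equal
$$\mu\,\kappa(j,i)\bigl(r^j+r^{h-k}-r^{h-i}+\rho r^h\bigr).$$

This proves (13), and hence $e^{t\mathbf Q_{\mu,\nu}}\mathbf K=\mathbf Ke^{t\mathbf Q_{\nu,\mu}}$. The matrix $\mathbf K$ fixes the initial state and has row sums one. It also commutes with the diagonal indicator matrix of any event that depends only on $(\Pi_w)_{w\ne x}$. Moving $\mathbf K$ through a product of transition matrices and such indicators shows that all finite-dimensional distributions of these subspaces agree.

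Finally, exchanges at relays generate all permutations of the rates within a segment, and $R$ is never a relay. This gives the second assertion of the theorem. $\blacksquare$
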